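# A self-normalized spectral test for populations of networks, with sharp absolute and relative error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we strengthen the null limit theorem of Chen, Josephs, Lin, Zhou and Kolaczyk for comparing two populations of networks through a third-order trace. We drop the random diagonal from their statistic and normalize the trace by the data. The resulting null distribution is within $CL$ of the standard normal law, where $C$ is an absolute constant and $L$ is an observable Lyapunov ratio. Its tail at $x$ has relative error $O((1+x)L+x^4L^{4/3})$ for $0\le x\le cL^{-1/3}$. No condition is placed on the sample sizes, sparsity, heterogeneity, moments of edge weights, or accuracy of estimated link probabilities. Both the order $L$ and the range $L^{-1/3}$ are sharp. We also show that the original plug-in theorem can fail for unequal sample sizes, prove a corrected version, and extend the test to multiple samples.

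## 1. Introduction

In this work, we study how accurately a spectral test for two samples of networks can be calibrated. Such samples arise, for example, when the brain networks of patients are compared with those of controls. They are often small, the networks may be sparse or contain hubs, and a correction for multiple comparisons may call for very small p-values.

Ginestet et al. (2017) treat this problem for a fixed number of nodes $n$. Ghoshdastidar et al. (2020) and Chatterjee et al. (2023) let $n$ grow and derive minimax rates, and Yuan and Wen (2023) give an asymptotically normal statistic for weighted networks.

Our starting point is Chen et al. (2020), whose theorem numbers we quote from the arXiv version. They standardize the difference of the two mean adjacency matrices, add a random diagonal, and take the trace of the cube. Their Theorem 1 states a standard normal null limit for sample sizes $m_u=O(n^{\alpha_u})$ with $\alpha_u<1$. Its proof uses large samples and bounded eighth moments of the standardized entries. Their Theorem 2 states the same limit after plugging in any uniformly consistent estimates of the link probabilities. Neither theorem gives a rate.

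The third-order trace was used for a single network by Dong, Wang and Liu (2020). Hu, Chen and Zhu (2026) justify its plug-in version in dense block models with $o(\sqrt n)$ communities. For one pair of networks, Jin et al. (2024) prove asymptotic normality of a signed 4-cycle count under a degree-corrected mixed-membership model.

Without a diagonal, the third-order trace is a signed triangle count, as in Bubeck et al. (2016) and Feng et al. (2022). Such counts fall under the normal approximation theory for multilinear forms (de Jong, 1990; Blei and Janson, 2004; Krokowski, Reichenbachs and Thäle, 2016; Döbler and Krokowski, 2019), which requires every edge to have small influence. The bound of Döbler and Krokowski has order $n^{-1}$ on the complete graph, and it does not tend to zero when a fixed share of the triangles have an edge in common. For general linear spectral statistics of Wigner matrices, the faster of the two rates of Bao and He (2023) is $n^{-1+\varepsilon}$.

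Our main theorem needs no influence condition and no model for the link probabilities. It gives the self-normalized trace a Berry–Esseen bound and a Cramér-type bound of the kind known for independent summands (Jing, Shao and Wang, 2003). For the sign version of the test, the Kolmogorov error has exact order $N^{-1/2}$ on *every* graph with $N$ informative triangles, and normal tails are accurate up to $o(N^{1/6})$. For dense networks this means an error of order $n^{-3/2}$ and accurate p-values down to $e^{-o(n)}$, even with one network per group. To our knowledge, neither bound was known for arbitrary graphs. The main new ingredient is a weighted count of closed surfaces made of triangles (Lemma 4).

The paper proceeds as follows. Section 2 presents the test, its null distribution, its relation to the original statistic, and its power. Section 3 covers weighted networks and multiple samples, and Section 4 discusses limitations. Background results and all proofs are in the appendices.

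## 2. A self-normalized spectral test for binary networks

For $u=1,2$, we observe symmetric adjacency matrices $A_u^{(1)},\dots,A_u^{(m_u)}$ on $n\ge3$ nodes, without self-loops. The variables $A^{(k)}_{u,ij}\sim\text{Bernoulli}(P_{u,ij})$, $i<j$, are all independent. We test
$$H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2 .$$
Let $\bar A_u$ be the mean of group $u$ and $\bar A$ the pooled mean. Put $D=\bar A_1-\bar A_2$ and $m=\min(m_1,m_2)$.

An *edge* is any pair of nodes and a *triangle* is any triple. For a symmetric matrix $S$ and a triangle $\tau=\{i,j,k\}$, write $S_\tau=S_{ij}S_{jk}S_{ki}$. The standard normal distribution function is $\Phi$, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Test statistic and its null distribution

We summarize the data by one of the following score matrices $S$, each symmetric with zero diagonal.

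**(S1) Difference scores.** For $m_1=m_2$, let $S_{ij}=w_{ij}D_{ij}$, where the symmetric matrix $w$ is any function of the unordered pairs $\{\bar A_{1,kl},\bar A_{2,kl}\}$, $k<l$. This includes $w\equiv1$. It also includes the off-diagonal part of the plug-in matrix of Chen et al., built from the group means or from any estimate based on $\bar A$, consistent or not. If $m_1\neq m_2$, use only the first $m$ networks of each group.

**(S2) Quantile scores.** These use all the data, whatever $m_1$ and $m_2$ are. Let $H_{ij}$ be the distribution function of $D_{ij}$ when the $m_1+m_2$ observed values of edge $ij$ are allocated to the groups at random. Let $J_{ij}$ indicate that these values are not all equal. With independent uniform variables $V_{ij}$ on $(0,1)$, set
$$U_{ij}=(1-V_{ij})H_{ij}(D_{ij}-)+V_{ij}H_{ij}(D_{ij}),\qquad S_{ij}=J_{ij}\Phi^{-1}(U_{ij}). \tag{2.1}$$
Thus $U_{ij}$ is the randomized one-sided p-value of Fisher's exact test.

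**(S3) Sign scores.** Take the entrywise signs of (S2), or of (S1) with $w\equiv1$.

Call a random symmetric matrix with zero diagonal *sign-symmetric* if its law is unchanged when any one entry $S_{ij}=S_{ji}$ changes sign. This is the orthant symmetry of Efron (1969). All three scores have this property under $H_0$. For (S1), exchanging the two groups' observations on one edge preserves both $w$ and the law of the data, and it reverses that entry of $D$. For (S2), the $U_{ij}$ are independent uniform variables given $J$. Taking signs preserves the property.

With $\circ$ denoting the Hadamard product, our statistic and its Lyapunov ratio are
$$T=\frac{\operatorname{Tr}(S^3)}{\sqrt{6\operatorname{Tr}((S\circ S)^3)}}=\frac{\sum_\tau S_\tau}{(\sum_\tau S_\tau^2)^{1/2}},\qquad L=\frac{\sum_\tau|S_\tau|^3}{(\sum_\tau S_\tau^2)^{3/2}} . \tag{2.2}$$
If the denominators vanish, set $T=0$ and $L=1$. The test rejects when $|T|>\Phi^{-1}(1-\alpha/2)$. Let $\mathbb P_*$ denote probability given the magnitudes $(|S_{ij}|)$.

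**Theorem 1.** *Let $m_1,m_2\ge1$ and $P_1=P_2$ be arbitrary, and let $S$ be any of (S1)–(S3). More generally, let $S$ be any sign-symmetric matrix. Then, almost surely,*
$$\sup_x|\mathbb P_*(T\le x)-\Phi(x)|\le CL, \tag{2.3}$$
*and, for all $0\le x\le cL^{-1/3}$,*
$$\left|\frac{\mathbb P_*(T>x)}{1-\Phi(x)}-1\right|\le C\big\{(1+x)L+x^4L^{4/3}\big\}. \tag{2.4}$$
*The same bound holds for $\mathbb P_*(T<-x)$.*

The proof, in Appendix B.1, has three steps. We first expand the moment generating function over closed surfaces of triangles, and bound their total weight by packing three spanning trees into each minimal surface. We then show that the characteristic function is small up to frequencies of order $1/L$. Exponential tilting combines the two estimates.

**Remark 1.** Since $L\le\max_\tau|S_\tau|/(\sum_\tau S_\tau^2)^{1/2}$, the statistic is asymptotically normal whenever each single triangle is negligible. Single edges and nodes need not be negligible. This has no analogue for 4-cycles: on $K_{2,n-2}$ with independent signs, the signed 4-cycle count is $\{(\sum_k\epsilon_{1k}\epsilon_{2k})^2-(n-2)\}/2$, which has a centered chi-squared limit after scaling.

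The next theorem shows that both parts of Theorem 1 are sharp.

**Theorem 2.** *Let $S$ be sign-symmetric with entries in $\{-1,0,1\}$. Let $N$ be the number of triangles with $S_\tau\ne0$, so that $L=N^{-1/2}$ when $N\ge1$.*

*(i) If $N\ge1$, the left side of (2.3) lies between $cN^{-1/2}$ and $CN^{-1/2}$. Along any sequence of such matrices, $T\overset d\to\mathcal N(0,1)$ if and only if $N\to\infty$ in probability.*

*(ii) Suppose that all off-diagonal entries are nonzero. For no $\eta>0$ does the ratio in (2.4) tend to one uniformly on $[0,\eta L^{-1/3}]$ as $n\to\infty$.*

The proof is given in Appendix B.2.

### 2.2. Rates in terms of sample size and sparsity

Under $H_0$, write $P=P_1=P_2$ and define
$$p=\min_{i<j}P_{ij}(1-P_{ij}),\qquad \rho=\min(1,mp),\qquad d(T)=\sup_x|\mathbb P(T\le x)-\Phi(x)| .$$

**Theorem 3.** *Assume $H_0$ and $p>0$.*

*(i) For sign scores, $d(T)\le C(n\rho)^{-3/2}$. Moreover, $L\le C(n\rho)^{-3/2}$ with probability at least $1-C(n\rho)^{-2}$.*

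*(ii) For difference scores, $d(T)\le C\Lambda^{9/2}(n\rho)^{-3/2}$, provided that the numbers $w_{ij}^2P_{ij}(1-P_{ij})$ are almost surely positive and within a factor $\Lambda$ of one another.*

*(iii) If the $P_{ij}$, $i<j$, are all equal and $S$ is the sign version of (S1), then $d(T)\ge c\min\{1,(n\rho)^{-3/2}\}$.*

We defer the proof to Appendix B.3. By part (i), the sign test is valid as soon as $n\rho\to\infty$, and (2.4) then gives accurate conditional tails for $x=o(\sqrt{n\rho})$. With one network per group, the expected degrees may diverge arbitrarily slowly. Part (iii) shows that the condition $n\rho\to\infty$ cannot be weakened in terms of $n$, $m$ and $p$.

### 2.3. The original statistic with estimated link probability matrices

The statistic of Chen et al. is $\hat\theta=\operatorname{Tr}(\hat Z^3)/\sqrt{15}$, where
$$\hat Z_{ij}=\frac{D_{ij}}{\sqrt{n\sum_{u=1}^2\hat P_{u,ij}(1-\hat P_{u,ij})/m_u}}\quad(i\ne j),\qquad \hat Z_{ii}=B_{ii}.$$
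Here $B$ is a diagonal matrix, independent of the data, whose entries are independent and uniform on $\{\pm n^{-1/2}\}$.

**Theorem 4.** *Assume $H_0$ and let $n\to\infty$.*

*(i) Suppose that $n\rho\to\infty$, and that $\hat P_1=\hat P_2=\hat P$ is a function of $\bar A$ with*
$$\max_{i<j}\left|\frac{\hat P_{ij}(1-\hat P_{ij})}{P_{ij}(1-P_{ij})}-1\right|=o_p(1).$$
*Then $\hat\theta\overset d\to\mathcal N(0,1)$, with no further condition on $m_1$ and $m_2$.*

*(ii) If in addition $mp\to\infty$, and $T$ is computed from quantile scores, then*
$$\hat\theta=\sqrt{2/5}\;T+\sqrt{3/5}\,\operatorname{Tr}(B)+o_p(1).$$

*(iii) Let $P_{ij}=1/4$ for $i\neq j$, $m_1=\lceil\sqrt n\rceil$, $m_2=2m_1$ and $\hat P_u=\bar A_u$. Then $\max_{ij}|\hat P_{u,ij}-P_{ij}|=o_p(1)$, but $\hat\theta\to-\infty$ in probability.*

The proof, in Appendix B.4, is by standard arguments once Theorem 1 is available. Taking $\hat P=P$ in part (i) extends Theorem 1 of Chen et al. to all sample sizes and to sparse networks. Part (ii) says that, for large samples, $T$ is their statistic with an independent noise term removed.

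**Remark 2.** The example in part (iii) meets the hypotheses of Theorem 2 of Chen et al., so that theorem needs an extra assumption. Groupwise variance estimates are correlated with $D$, and the resulting entrywise bias accumulates in the trace. Hu, Chen and Zhu (2026) describe a related difficulty with entrywise rescaling in block models.

### 2.4. Asymptotic power guarantee

**Theorem 5.** *Suppose that the $S_{ij}$, $i<j$, are independent with $\mathbb ES_{ij}^2\le v$. Put $\Delta=\mathbb ES/\sqrt{nv}$. If*
$$\frac{(\operatorname{Tr}\Delta^3)^2}{1+n^{-1}\operatorname{Tr}\Delta^4}\to\infty,$$
*then the power of the test tends to one for every $\alpha\in(0,1)$.*

The proof is in Appendix B.5. As an example, take (S1) with $w\equiv1$, and let all link probabilities be at most $q$. Suppose that $P_1-P_2$ equals $\varepsilon$ on the edges within a set of $k\ge3$ nodes and vanishes elsewhere, with $|\varepsilon|\le\sqrt{q/m}$. We may take $v=3q/m$, and the test is consistent when $k|\varepsilon|/\sqrt{nq/m}\to\infty$.

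## 3. Extending the test to other settings

### 3.1. Extension to weighted networks

Now let the independent edge weights $A^{(k)}_{u,ij}$ have arbitrary distributions $F_{u,ij}$ on $\mathbb R$, and consider $H_0:F_1=F_2$. Our verification of sign symmetry used only independence across edges and exchangeability within each edge. Theorems 1 and 2 therefore hold unchanged, without bounded weights, finite moments or variance estimates. If the weights are continuous, sign scores have $N=\binom n3$, and $d(T)$ has exact order $n^{-3/2}$.

Sign symmetry is also preserved under mixing. In a paired design, Theorem 1 thus applies to (S1) even if each pair has its own random array of edge distributions, shared by its two members under $H_0$. This permits heterogeneity between subjects and the dependence between edges that it induces.

### 3.2. Extension to multiple-sample testing

Suppose that there are $G\ge2$ groups of binary or weighted networks. For $s=2,\dots,G$, compute $U^{(s)}_{ij}$ as in (2.1), with fresh uniform variables, comparing group $s$ with the union of groups $1,\dots,s-1$. Let $J_{ij}$ indicate that edge $ij$ is not constant over all the networks. Put $N=\sum_\tau J_\tau$, and let $T^{(s)}$ be the statistic (2.2) for the scores $J_{ij}\operatorname{sign}(U^{(s)}_{ij}-1/2)$.

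**Theorem 6.** *If all groups have the same edge distributions, then on $\{N\ge1\}$,*
$$\sup_x\Big|\mathbb P\Big(\sum_{s=2}^G(T^{(s)})^2\le x\,\Big|\,J\Big)-\mathbb P(\chi^2_{G-1}\le x)\Big|\le\frac{C(G-1)}{\sqrt N}.$$

The proof is in Appendix B.6. Unlike the gamma approximation of Chen et al., this calibration involves no estimated correlations.

## 4. Discussion

We have shown that the self-normalized third-order trace obeys sharp absolute and relative normal approximation bounds under every null model with independent edges. Both bounds depend only on a quantity that can be computed from the data.

There are limitations. For unequal sample sizes, exact sign symmetry requires either randomized scores or discarding the surplus networks. Estimates that smooth across edges within each group separately are not covered. Like the original test, ours may miss alternatives with $\operatorname{Tr}\Delta^3=0$. We have not optimized the constants or carried out a numerical study.

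## Appendix A. Background results

The proof of Theorem 1 uses three classical results. An *arborescence* is a rooted directed tree whose arcs point away from the root.

**Lemma 1** (Edmonds, 1973). *Fix a root in a finite directed graph. If every nonempty vertex set that omits the root is entered by at least $k$ arcs, then there are $k$ arc-disjoint spanning arborescences with that root.*

**Lemma 2** (Esseen's inequality; Feller, 1971, Section XVI.3). *If a distribution function $Q$ has characteristic function $\hat Q$, then for every $h>0$,*
$$\sup_y|Q(y)-\Phi(y)|\le C\int_0^h\frac{|\hat Q(t)-e^{-t^2/2}|}{t}\,dt+\frac Ch .$$

**Lemma 3** (Two-constants theorem for a half-disc; Ransford, 1995, Section 4.3). *Let $f$ be entire. Suppose that $|f|\le K_0$ on the diameter and $|f|\le K_1$ on the arc of the half-disc $\{|z-z_0|\le h,\ \operatorname{Re}(z-z_0)\ge0\}$. Then, for $0\le x\le h$,*
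$$|f(z_0+x)|\le K_0^{1-\omega}K_1^{\omega},\qquad \omega=(4/\pi)\arctan(x/h).$$

## Appendix B. Proofs of theorems from Sections 2 and 3

### B.1. Proof of Theorem 1

Given the magnitudes, the signs of the nonzero entries of $S$ are independent and uniform. The case of a vanishing denominator is trivial. It therefore suffices to treat
$$T=\sum_\tau a_\tau\epsilon_\tau,\qquad\sum_\tau a_\tau^2=1,\qquad L=\sum_\tau|a_\tau|^3 .$$
Here the $\epsilon_{ij}$ are independent uniform signs, $\epsilon_\tau$ is their product over the edges of $\tau$, and the $a_\tau$ are arbitrary real numbers indexed by triangles. We write $a_{ijk}$ for $a_{\{i,j,k\}}$, with the value zero if two indices coincide.

Put $\ell=L^{1/3}\le1$ and $\varphi(z)=\mathbb Ee^{zT}$. Note that $|a_\tau|\le\ell$ and $\sum_\tau a_\tau^4\le\ell^4$. Reversing all signs shows that $T$ is symmetric, so only the upper tail needs attention.

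**Step 1: the moment generating function near the origin.** Call a set of triangles *closed* if every edge lies in an even number of its members. A *circuit* is a minimal nonempty closed set. Removing a circuit from a closed set leaves a closed set, so every closed set is a disjoint union of circuits.

**Lemma 4.** *Every circuit has at least four triangles, and for every $f\ge4$,*
$$\sum_{\mathcal C\text{ circuit},\ |\mathcal C|=f}\ \prod_{\tau\in\mathcal C}|a_\tau|\le(102\,\ell)^f .$$

*Proof.* Let $\mathcal C$ be a circuit. For each edge, split the members of $\mathcal C$ containing it into pairs, and link the two members of each pair. Two distinct triangles share at most one edge, so the links form a simple 3-regular graph on $\mathcal C$. In particular, $|\mathcal C|\ge4$.

Let $\mathcal C'$ be a nonempty proper subset of $\mathcal C$. The edges lying in an odd number of members of $\mathcal C'$ form a graph with all degrees even. By minimality this graph is nonempty, so it has at least three edges. Each of them gives a different link between $\mathcal C'$ and $\mathcal C\setminus\mathcal C'$.

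Replace every link by two opposite arcs and fix a root $\tau_0=\{u,v,w\}\in\mathcal C$. Lemma 1 gives three arc-disjoint spanning arborescences. Each $\tau\ne\tau_0$ has exactly three incoming arcs. Hence the three arborescences together enter $\tau$ exactly once through each of its edges.

We now weight the arcs. The formula $\pi(i,j,k)=|a_{ijk}|^3/(6L)$ defines a symmetric probability distribution on ordered triples. Write $\pi_\tau$ for its value at any ordering of $\tau$. We use the usual notation for its marginal and conditional distributions, taking the latter to be zero when undefined. Set
$$q(k\mid ij)=I(k\in\tau_0)+\pi(k)+\pi(k\mid i)+\pi(k\mid j)+\pi(k\mid i,j),$$
so that $\sum_kq(k\mid ij)\le7$. For $\tau=\{i,j,k\}$, put $q_\tau=q(i\mid jk)\,q(j\mid ik)\,q(k\mid ij)$. Then
$$\pi_\tau=\pi(i)\,\pi(j\mid i)\,\pi(k\mid i,j)\le q_\tau .$$
If $i,j\in\tau_0$, the first two factors of $q_\tau$ are at least one, which gives the stronger bound $\pi_\tau\le\pi(i,j)q_\tau$. Using the stronger bound for the three triangles linked to $\tau_0$, we obtain
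$$\prod_{\tau\in\mathcal C}\pi_\tau\le\pi(u,v,w)\,\pi(u,v)\,\pi(v,w)\,\pi(w,u)\prod_{\tau\in\mathcal C\setminus\{\tau_0\}}q_\tau. \tag{B.1}$$

Give an arc entering $\{i,j,k\}$ through $ij$ the weight $q(k\mid ij)$, and give an arborescence the product of its arc weights. The weights of our three arborescences multiply to $\prod_{\tau\ne\tau_0}q_\tau$. One of them therefore has weight at least $\prod_{\tau\ne\tau_0}q_\tau^{1/3}$, and its vertex set determines $\mathcal C$.

Such an arborescence can be listed from $\tau_0$ in breadth-first order. For each triangle, record which of its three edges lead to a child, and record the third node of each child. There are at most $8^f$ sequences of edge patterns. For a fixed sequence, summing the weight over the $f-1$ third nodes, from last to first, gives at most $7^{f-1}$. Consequently,
$$\sum_{\mathcal C\ni\tau_0,\ |\mathcal C|=f}\ \prod_{\tau\in\mathcal C\setminus\{\tau_0\}}q_\tau^{1/3}\le56^f. \tag{B.2}$$

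It remains to sum over the root. The symmetric matrix $\Pi=(\sqrt{\pi(i,j)})$ has Frobenius norm one, so Hölder's inequality gives
$$\sum_{u,v,w}\{\pi(u,v,w)\pi(u,v)\pi(v,w)\pi(w,u)\}^{1/3}\le(\operatorname{Tr}\Pi^3)^{2/3}\le1 .$$
Together with (B.1) and (B.2), this yields $\sum_{|\mathcal C|=f}\prod_{\tau\in\mathcal C}\pi_\tau^{1/3}\le56^f$. Finally, $|a_\tau|=6^{1/3}\ell\,\pi_\tau^{1/3}$ and $56\cdot6^{1/3}<102$. ∎

**Lemma 5.** *There is an absolute constant $c_1\in(0,1/4]$ such that, for complex $z$ with $|z|\le c_1/\ell$,*
$$\varphi(z)=e^{z^2/2}\{1+R(z)\},\qquad|R(z)|\le C|z|^4\ell^4\le1/2 .$$

*Proof.* We use the high-temperature expansion of lattice gauge theory (Wegner, 1971). We have $e^{za_\tau\epsilon_\tau}=\cosh(za_\tau)\{1+\epsilon_\tau\tanh(za_\tau)\}$. Also, $\mathbb E\prod_{\tau\in\mathcal C}\epsilon_\tau$ is one if $\mathcal C$ is closed and zero otherwise. Hence
$$\varphi(z)=\prod_\tau\cosh(za_\tau)\sum_{\mathcal C\text{ closed}}\ \prod_{\tau\in\mathcal C}\tanh(za_\tau). \tag{B.3}$$
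Since $|za_\tau|\le1/4$, the first product is $\exp\{z^2/2+O(|z|^4\ell^4)\}$, and $|\tanh(za_\tau)|\le2|za_\tau|$. The empty set contributes one to the sum. Decompose each other closed set into circuits. By Lemma 4, these sets contribute in absolute value at most
$$\prod_{\mathcal C\text{ circuit}}\Big(1+\prod_{\tau\in\mathcal C}2|za_\tau|\Big)-1\le\exp\Big\{\sum_{f\ge4}(204|z|\ell)^f\Big\}-1\le C|z|^4\ell^4,$$
provided that $c_1$ is small. ∎

**Step 2: the characteristic function at high frequencies.** Let $\langle y\rangle$ denote the distance from $y$ to $(\pi/2)\mathbb Z$.

**Lemma 6.** *Let $\xi_i,\zeta_j$ be independent, each distributed as the difference of two independent uniform signs. For any real matrix $(b_{ij})$,*
$$0\le g(b):=\mathbb E\exp\Big(\mathrm i\sum_{i,j}b_{ij}\xi_i\zeta_j\Big)\le\exp\Big(-\frac1{12}\min\Big\{1,\sum_{i,j}\langle b_{ij}\rangle^2\Big\}\Big).$$

*Proof.* As $\xi_i\zeta_j\in\{0,\pm4\}$, we may assume that $|b_{ij}|=\langle b_{ij}\rangle\le\pi/4$. Put $W_i=\sum_jb_{ij}\zeta_j$, $W=\sum_i\xi_iW_i$ and $s=\sum b_{ij}^2$. Averaging over $\xi$ gives $g(b)=\mathbb E\prod_i\cos^2W_i$. Thus $g(b)\geq 0$, and deleting a row of $b$ cannot decrease it.

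We have $\mathbb EW^2=4s$. Any linear form in the $\xi_i$ or in the $\zeta_j$ has fourth moment at most three times its squared variance. Therefore
$$\mathbb EW^4\le12\,\mathbb E\Big(\sum_iW_i^2\Big)^2\le12\Big(\sum_i(\mathbb EW_i^4)^{1/2}\Big)^2\le144s^2 .$$
If $s\le1/6$, it follows that $g(b)=\mathbb E\cos W\le1-2s+6s^2\le1-s$.

Now let $s>1/6$. If every row has squared norm below $1/12$, delete rows until $s\in[1/12,1/6]$; this gives $g(b)\le11/12\le e^{-1/12}$. Otherwise keep a single row $i$ of squared norm at least $1/12$. Since $|\cos y|\le e^{-y^2/2}$ for $|y|\le\pi/2$,
$$g(b)\le\mathbb E\cos^2W_i=\frac12+\frac12\prod_j\cos^2(2b_{ij})\le\frac{1+e^{-1/3}}2\le e^{-1/12}.$$
∎

**Lemma 7.** *For real $t$ with $|t|\le1/(3L)$, we have $|\varphi(\mathrm it)|\le\exp(-c\min\{t^2,\ell^{-2}\})$.*

*Proof.* By Hölder's inequality, the triangles inside any set of $h$ nodes satisfy $\sum a_\tau^2\le(h^3/6)^{1/3}\ell^2$. For some node of the set, the part of this sum over triangles containing that node is thus at most $3\cdot6^{-1/3}\ell^2\le2\ell^2$. Starting from all $n$ nodes, remove such nodes one at a time, and call the first node removed from a triangle its *apex*. The triangles with any given apex then have $\sum a_\tau^2\le2\ell^2$.

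Call $\tau$ *small* if $|a_\tau|\le2L$. The other triangles have $\sum a_\tau^2\le L/(2L)=1/2$. For small $\tau$ we have $|ta_\tau|\le2/3<\pi/4$, so $\langle\pm ta_\tau\rangle=|ta_\tau|$.

Assign the nodes independently and uniformly to three classes $I_1,I_2,I_3$. For $k\in I_3$, let $s_k$ be the sum of $a_\tau^2$ over the small triangles with apex $k$ and one node in each class. A given small triangle is counted with probability $2/27$. We can therefore fix an assignment with
$$\sum_{k\in I_3}s_k\ge1/27,\qquad s_k\le2\ell^2. \tag{B.4}$$

We next decouple, as in Götze (1979) and, for subgraph counts, Berkowitz (2018). Let $y$ collect the signs between $I_1$ and $I_3$, and $z$ those between $I_2$ and $I_3$. Let $y',z'$ be independent copies, and let $\mathbb E'$ denote expectation given all other signs. Two applications of the Cauchy–Schwarz inequality give
$$|\mathbb E'e^{\mathrm itT}|^4\le\mathbb E'\exp\big(\mathrm it\{T(y,z)-T(y',z)-T(y,z')+T(y',z')\}\big).$$
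A triangle survives in the alternating sum only if it involves both $y$ and $z$, that is, only if it meets all three classes. The alternating sum is thus
$$\sum_{k\in I_3}\ \sum_{i\in I_1,\,j\in I_2}a_{ijk}\epsilon_{ij}(y_{ik}-y'_{ik})(z_{jk}-z'_{jk}).$$
The inner sums are conditionally independent. By Lemma 6 and (B.4), for all values of the remaining signs,
$$|\mathbb E'e^{\mathrm itT}|^4\le\exp\Big(-\frac1{12}\sum_{k\in I_3}\min\{1,t^2s_k\}\Big)\le\exp\Big(-\frac1{324}\min\Big\{t^2,\frac1{2\ell^2}\Big\}\Big).$$
Taking fourth roots and averaging proves the lemma. ∎

**Step 3: exponential tilting.** Put $r=c_1/\ell$. We may assume $r\ge2$, since otherwise $L$ is bounded below, $x$ is bounded above, and both claims hold for large $C$.

Let $r/2\le t\le1/(4L)$, and consider the right half-disc with center $\mathrm it$ and radius $r/4\le1/(16L)$. On its diameter, Lemma 7 gives $|\varphi|\le e^{-cr^2}$. On its arc, Lemma 5 gives $|\varphi(z)|\le\varphi(\operatorname{Re}z)\le2e^{r^2/32}\le e^{r^2}$. In Lemma 3 we have $\omega\le6x/r$. Hence there is an absolute $c_2\in(0,1/4]$ such that
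$$|\varphi(x+\mathrm it)|\le e^{-cr^2}\qquad\text{for }0\le x\le c_2r,\quad r/2\le t\le1/(4L). \tag{B.5}$$

Fix $x\in[0,c_2r]$. Following Cramér's method, let $Q$ be the distribution function of $T-x$ under the measure with density $e^{xT}/\varphi(x)$. Then
$$\hat Q(t)=e^{-\mathrm itx}\frac{\varphi(x+\mathrm it)}{\varphi(x)}=e^{-t^2/2}\,\frac{1+R(x+\mathrm it)}{1+R(x)} .$$
Cauchy's estimate on a circle of radius $|z|/3$ gives $|R'(z)|\le C|z|^3\ell^4$ for $|z|\le3r/4$. Thus, for $0\le t\le r/2$,
$$|\hat Q(t)-e^{-t^2/2}|\le Ct(x+t)^3\ell^4e^{-t^2/2}.$$
For $r/2\le t\le1/(4L)$, the same difference is at most $2e^{-cr^2}$, by (B.5) and $\varphi(x)\ge1$. Lemma 2 with $h=1/(4L)$ now gives
$$\delta:=\sup_y|Q(y)-\Phi(y)|\le C\{(1+x)^3\ell^4+e^{-cr^2}\log(1/L)+L\}\le C(L+x^3\ell^4).$$
At $x=0$ this is (2.3).

For the tail, we undo the tilt:
$$\mathbb P(T>x)=\{1+R(x)\}e^{-x^2/2}\int_{(0,\infty)}e^{-xy}\,dQ(y).$$
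Integration by parts shows that the integral is within $2\delta$ of
$$\int_0^\infty e^{-xy}\,d\Phi(y)=e^{x^2/2}\{1-\Phi(x)\}\ge\frac c{1+x}.$$
Therefore
$$\frac{\mathbb P(T>x)}{1-\Phi(x)}=\{1+R(x)\}\{1+O((1+x)\delta)\}=1+O\big((1+x)L+x^4\ell^4\big),$$
which is (2.4). ∎

### B.2. Proof of Theorem 2

(i) The upper bound is (2.3). Since $T\in N^{-1/2}\mathbb Z$, it puts no conditional mass on $(0,N^{-1/2})$. This interval has normal probability at least $cN^{-1/2}$, which gives the lower bound.

If $N\to\infty$ in probability, averaging (2.3) gives the normal limit. Otherwise there are $N_0$ and $\eta>0$ with $\mathbb P(N\le N_0)\ge\eta$ along a subsequence. On that event $T$ lies in a fixed finite set, which rules out a continuous limit.

(ii) Here $N=\binom n3$ and $\ell=N^{-1/6}$. We may assume $\eta\le c_1$. Put $s=\eta N^{1/6}/4$. All terms of (B.3) are nonnegative at $z=s$, and the four triangles on any four nodes form a closed set. Hence
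$$\varphi(s)\ge\cosh^N(s/\sqrt N)\Big\{1+\binom n4\tanh^4(s/\sqrt N)\Big\}.$$
Since $s^4/N\to0$ and $\binom n4s^4/N^2$ has a positive limit, $\liminf e^{-s^2/2}\varphi(s)>1$.

On the other hand, $\varphi(s)=\int_{\mathbb R} se^{sx}\,\mathbb P(T>x)\,dx$. The range $x<0$ contributes at most one. By Markov's inequality and Lemma 5, the range $x>4s$ contributes at most $\varphi(2s)e^{-4s^2}\le2$. If the ratio in (2.4) tended to one uniformly on $[0,4s]$, that range would contribute at most $(1+o(1))e^{s^2/2}$. This is a contradiction. ∎

### B.3. Proof of Theorem 3

For an edge $e$, put $X_e=D_e/(\mathbb ED_e^2)^{1/2}$. A Bernoulli variable has fourth central moment at most its variance, so
$$\mathbb EX_e^4\le3+\frac1{mp}\le\frac4\rho,\qquad\mathbb E|X_e|^3\le\frac2{\sqrt\rho},\qquad\mathbb P(X_e\ne0)\ge\frac\rho4. \tag{B.6}$$
The last two bounds follow from the first by the Cauchy–Schwarz inequality.

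Let $Y_e\ge0$ be independent, with $\mathbb EY_e=1$ and $\mathbb EY_e^2\le4/\rho$. Only triangles with a common edge are correlated, so $\operatorname{Var}(\sum_\tau Y_\tau)\le C(n^3\rho^{-3}+n^4\rho^{-1})$. For $n\rho\ge1$, Chebyshev's inequality gives
$$\frac12\binom n3\le\sum_\tau Y_\tau\le\frac32\binom n3\quad\text{with probability at least }1-C(n\rho)^{-2}. \tag{B.7}$$
Parts (i) and (ii) are trivial when $n\rho<1$.

(i) For both kinds of sign score, $D_e\ne0$ implies $S_e\ne0$ almost surely. Hence $g_e:=\mathbb P(S_e\ne0)\ge\rho/4$. Take $Y_e=|S_e|/g_e$. Then $N\ge(\rho/4)^3\sum_\tau Y_\tau\ge c(n\rho)^3$ on the event in (B.7). This bounds $L$, and averaging (2.3) bounds $d(T)$.

(ii) The assumption on $w$ gives $L\le\Lambda^{9/2}\sum_\tau|X_\tau|^3/(\sum_\tau X_\tau^2)^{3/2}$ whenever the denominator is positive. By (B.6), $\mathbb E\sum_\tau|X_\tau|^3\le8\binom n3\rho^{-3/2}$. Apply (B.7) with $Y_e=X_e^2$ and average (2.3).

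(iii) Since $mD_e$ is an integer, $g_e\le\min\{1,\mathbb E(mD_e)^2\}\le2\rho$. With $Y_e$ as in (i), we have $N\le2(n\rho)^3$ on the event in (B.7). On that event, $T$ avoids the interval $(0,2^{-1/2}(n\rho)^{-3/2})$. Thus, for $n\rho\geq1$,
$$2d(T)\ge c(n\rho)^{-3/2}-C(n\rho)^{-2}.$$
This proves the claim when $n\rho$ exceeds a large absolute constant $C_0$.

If $n\rho\le C_0$, then $\mathbb EN\le2C_0^3$. By Markov's inequality, $T$ lies in a fixed finite set with probability at least $1/2$. It therefore has an atom of mass at least $c$, and $d(T)\geq c/2$. ∎

### B.4. Proof of Theorem 4

For a symmetric matrix $Y$, write $W(Y)=\binom n3^{-1/2}\sum_\tau Y_\tau$. Let $X$ be as in Appendix B.3.

(i) We use Lindeberg's method, replacing the entries of $X$ by independent uniform signs one at a time. At each stage $W$ is affine in the entry being replaced. Its coefficient is $\binom n3^{-1/2}$ times a sum of $n-2$ independent centered products. By Rosenthal's inequality and (B.6), this coefficient has third absolute moment at most $Cn^{-9/2}(n^{3/2}+n/\rho)$. The first two moments of the exchanged entries agree, so the total change in the characteristic function at $t$ is at most
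$$C|t|^3\{n^{-1}\rho^{-1/2}+(n\rho)^{-3/2}\}\to0 .$$
Theorem 1 now gives $W(X)\overset d\to\mathcal N(0,1)$.

Off the diagonal, $\hat Z_e=\eta_eX_e/\sqrt n$, where $\eta$ is a function of $\bar A$ and $\max_e|\eta_e-1|=o_p(1)$. Given $\bar A$, the $X_e$ are independent and centered. Therefore
$$\mathbb E\big[\{W(\eta\circ X)-W(X)\}^2\mid\bar A\big]\le\max_\tau(\eta_\tau-1)^2\binom n3^{-1}\sum_\tau\mathbb E(X_\tau^2\mid\bar A)=o_p(1).$$

With $d_i=\sum_{j\ne i}\hat Z_{ij}^2$, we have
$$\operatorname{Tr}(\hat Z^3)=6n^{-3/2}\binom n3^{1/2}W(\eta\circ X)+\sum_iB_{ii}(3d_i+1/n). \tag{B.8}$$
When $\eta\equiv1$, (B.6) gives $\mathbb E(d_i-1)^2\le4/(n\rho)+n^{-2}$. A general $\eta$ changes each $d_i$ by a factor $1+o_p(1)$, uniformly in $i$. Hence $n^{-1}\sum_i(d_i-1)^2=o_p(1)$. As $B$ is independent of the data, the last sum in (B.8) is $3\operatorname{Tr}(B)+o_p(1)$, and
$$\hat\theta=\sqrt{2/5}\,W(X)+\sqrt{3/5}\,\operatorname{Tr}(B)+o_p(1). \tag{B.9}$$
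The variables $W(X)$ and $\operatorname{Tr}(B)$ are independent and asymptotically standard normal, which proves (i).

(ii) Consider any sequence of edges $e$, and put $m_+=m_1+m_2$. The conditional variance of $X_e$ given $\bar A$ is
$$\gamma_e^2=\frac{m_+}{m_+-1}\,\frac{\bar A_e(1-\bar A_e)}{P_e(1-P_e)}.$$
It tends to one in $L^1$, because $m_+p\to\infty$. Given $\bar A$, and when $\gamma_e>0$, the variable $X_e/\gamma_e$ is the standardized form of a hypergeometric count with variance at least $mp\gamma_e^2/2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), so it is asymptotically normal when its variance diverges.

By (2.1), $X_e/\gamma_e$ equals its own conditional quantile function evaluated at $U_e$. Weak convergence together with convergence of second moments implies $L^2$ convergence of quantile functions. Hence $\mathbb E\{(X_e/\gamma_e-S_e)^2\mid\bar A\}$, which is at most 4, tends to zero in probability. On $\{\gamma_e=0\}$ we have $X_e=S_e=0$. It follows that $\max_e\mathbb E(X_e-S_e)^2\to0$.

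The variables $S_\tau-X_\tau$ are orthogonal, so $\mathbb E\{W(S)-W(X)\}^2\to0$. Also $\mathbb ES_e^2\to1$ uniformly and $\mathbb ES_e^4\le3$, so $\binom n3^{-1}\sum_\tau S_\tau^2\to1$ in probability. Thus $T=W(X)+o_p(1)$, and (B.9) gives the claim.

(iii) Uniform consistency follows from Hoeffding's inequality and a union bound. For a fixed edge, write $\delta_u=\bar A_{u,e}-1/4$ and $v=\mathbb ED_e^2=9/(32m)$. The estimated variance is
$$\hat v=v+\sum_{u=1}^2\frac{\delta_u/2-\delta_u^2}{m_u}.$$
Let $Y_e=D_e/\sqrt{\hat v}$ if $|\delta_1|,|\delta_2|\le1/8$, and $Y_e=0$ otherwise. The second case has probability at most $4e^{-cm}$. Hence $\hat Z_e=Y_e/\sqrt n$ for all $e$, with probability tending to one. In the first case, Taylor's formula gives
$$Y_e=\frac{\delta_1-\delta_2}{\sqrt v}\Big\{1-\frac1{4v}\Big(\frac{\delta_1}{m_1}+\frac{\delta_2}{m_2}\Big)+O(\delta_1^2+\delta_2^2)\Big\}.$$
Consequently $\mathbb EY_e^4=O(1)$, and
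$$\mathbb EY_e=-\frac{3(m_1^{-2}-m_2^{-2})}{64\,v^{3/2}}+O(m^{-1}),$$
which is negative and of exact order $m^{-1/2}$.

For $\Delta=\mathbb EY/\sqrt n$, the quantity $-\operatorname{Tr}\Delta^3$ is then positive and of exact order $n^{3/4}$, while $\operatorname{Tr}\Delta^4=O(n)$. By (B.10) below, the off-diagonal part of $\operatorname{Tr}(\hat Z^3)$ equals $\operatorname{Tr}\Delta^3+O_p(1)$. The last sum in (B.8) is $O_p(1)$, by the fourth moment bound. Thus $\hat\theta\to-\infty$ in probability. ∎

### B.5. Proof of Theorem 5

Write $Y=S/\sqrt{nv}=\Delta+E$. The entries $E_e$ are independent and centered, with $\mathbb EE_e^2\le1/n$. We have the orthogonal decomposition
$$\sum_\tau Y_\tau=\frac{\operatorname{Tr}\Delta^3}6+\sum_{i<j}(\Delta^2)_{ij}E_{ij}+\sum_{i<j}\sum_{k\ne i,j}\Delta_{ij}E_{ik}E_{jk}+\sum_\tau E_\tau .$$
Hence
$$\operatorname{Var}\Big(\sum_\tau Y_\tau\Big)\le\frac{\operatorname{Tr}\Delta^4}n+\frac{\operatorname{Tr}\Delta^2}n+1\le2\Big(1+\frac{\operatorname{Tr}\Delta^4}n\Big). \tag{B.10}$$
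By Chebyshev's inequality, $|\sum_\tau Y_\tau|\to\infty$ in probability. Since $\mathbb E\sum_\tau Y_\tau^2\le1/6$, it follows that $|T|\to\infty$ in probability. ∎

### B.6. Proof of Theorem 6

Fix an edge $e$. Let $\mathcal G_s$ be generated by the unordered pooled sample of the first $s$ groups on $e$, together with the observations and auxiliary uniform variables of the later groups on $e$. Given $\mathcal G_s$, the allocation within the first $s$ groups is uniform, so $U_e^{(s)}$ is uniform on $(0,1)$. Moreover, $J_e$ and $U_e^{(s+1)},\dots,U_e^{(G)}$ are $\mathcal G_s$-measurable.

Different edges are independent, so all the $U_e^{(s)}$ are independent uniform variables given $J$. The statistics $T^{(2)},\dots,T^{(G)}$ are therefore conditionally independent. By (2.3), each $(T^{(s)})^2$ is within Kolmogorov distance $CN^{-1/2}$ of $\chi_1^2$. Adding an independent variable does not increase this distance, so replacing the $G-1$ summands one at a time completes the proof. ∎
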